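# Slow Rates Are Optimal for Efficient Operator Estimation on Spectral Dictionaries, Assuming Subexponential LPN

Claude

*Autonomous unpublished manuscript*

## Abstract

Dynamical Operator Dictionary Learning (DOODL) estimates an evolution operator from a short trajectory by mixing the spectral decompositions of $d$ atoms. Its oracle inequality has rate $n^{-1/2}$, but it concerns the global minimizer of a non-convex problem. We determine what can be guaranteed in polynomial time. Consider geometrically mixing chains with bounded features, and dictionaries with $n^{o(1)}$ atoms, rank at most $r\in[\log_2n,n]$, condition number at most $K\in[2,n]$ and approximation error at most $b\le1$. Assuming that learning parity with noise (LPN) is subexponentially hard, the best worst-case excess risk of a polynomial-time estimator is
$$\min\big\{K^2\sqrt{b+1/n},\ r/n\big\}$$
up to factors $n^{o(1)}$. The lower bound covers predictors outside the dictionary, and it is unconditional for statistical query algorithms. The upper bounds are unconditional, and the first term is attained by a new lifted estimator. In particular, for $K=2$, $r\ge\sqrt n$ and an exact model, exhaustive search attains rate $n^{-1}$ while the optimal efficient rate is $n^{-1/2}$. For exact models with square eigenvector matrices, the efficient rate becomes $\min\{K^2,r\}/n$.

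## 1 Introduction

Transfer operators turn nonlinear stochastic dynamics into linear algebra, at the price of a large number of unknowns. When many related systems have already been observed, one hopes to describe a new one by a few coordinates and to estimate these from little data. This is useful only if the coordinates, or something that predicts equally well, can be computed.

**Estimation of dynamical operators.** Regression estimators of a single operator are efficient and well understood [3, 4]. With $n$ samples and $r$ active feature directions, least squares has excess risk of order $r/n$. It therefore needs long trajectories when many modes are active.

**Spectral dictionaries.** Germain, Chemlal, Flamary, Kostic and Lounici [1] introduced DOODL, building on the spectral geometry of [2]. Their decoder averages the eigenvalues and eigenvectors of $d$ atoms, then projects to restore bi-orthogonality. Their Theorem 1 gives the empirical risk minimizer over this model an excess risk of order $\sqrt{d/n}$, up to logarithms, variance and mixing factors. The rank does not appear. The guarantee requires a global minimizer, and the authors name non-convexity as a limitation.

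**Computational limits.** For well-specified parametric models, least squares typically attains the fast rate $1/n$ [5]. Efficient algorithms can need more data, as cryptographic constructions show [6]. In sparse regression, a gap between $n^{-1/2}$ and $n^{-1}$ is known for a class of penalized estimators [7], and there is evidence of sample-size gaps for improper learners [8]. Noisy parity has been embedded in hidden Markov models [9]. None of these results covers the decoder of [1].

**Research gap.** It is natural to try to improve the oracle inequality of [1] by attaining it in polynomial time, and by sharpening its rate to $1/n$ when the model is exact. We know of no earlier rank-free guarantee for a polynomial-time estimator on this model, and of no computational lower bound.

**Contribution.** We give a polynomial-time estimator whose error does not depend on the rank or the feature dimension (Theorem 1). We then prove a matching lower bound, under subexponential LPN or in the statistical query model (Theorem 3). The table lists some consequences for geometrically mixing chains with bounded features, $n^{o(1)}$ atoms and rank up to $n$. Entries are worst-case excess risks up to factors $n^{o(1)}$.

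| Setting | Exhaustive search attains | Optimal in polynomial time, under LPN |
|---|---|---|
| Exact model, $K=2$ | $n^{-1}$ | $n^{-1/2}$ |
| Exact model, $K=n^{1/4}$ | $n^{-1}$ | $1$ |
| Arbitrary approximation error, $K=2$ | $n^{-1/2}$ [1] | $1$ |
| Exact model, square eigenvector matrices, $2\le K\le\sqrt n$ | $n^{-1}$ | $K^2/n$ |

## 2 Background

**Reconstruction model.** A dictionary consists of atoms $(\Lambda_j,L_j,R_j)_{j\in[d]}$. Here $\Lambda_j\in\mathbb C^{r\times r}$ is diagonal, $L_j,R_j\in\mathbb C^{p\times r}$ and $L_j^*R_j=I_r$. For $\alpha$ in the simplex $\Delta^{d-1}$, write $\Lambda_\alpha,L_\alpha,R_\alpha$ for the weighted averages, and $\Pi_\alpha$ for the orthogonal projector onto the range of $R_\alpha$. The decoder of [1] returns
$$G_\alpha=R_\alpha\Lambda_\alpha\tilde L_\alpha^*,\qquad \tilde L_\alpha=(I-\Pi_\alpha)L_\alpha+R_\alpha(R_\alpha^*R_\alpha)^{-1}.\tag{1}$$
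Features are predicted by $T_\alpha:=G_\alpha^*$. Matrix norms are operator norms unless marked otherwise.

**Learning parity with noise.** An LPN sample for a uniform secret $s\in\mathbb F_2^\ell$ is a pair $(a,y)$. The vector $a\in\mathbb F_2^\ell$ is uniform, and $y$ is the sign $(-1)^{a\cdot s}$, flipped with probability $1/4$. For a fixed $\varepsilon\in(0,1/10]$ we use the following assumption.

**(LPN$_\varepsilon$)** No randomized algorithm running in time $2^{O(\ell^{1/2+\varepsilon})}$ distinguishes independent LPN samples from uniform pairs with advantage $1/10$ for all large $\ell$.

Assumptions of this strength are used in cryptography [10]. For comparison, the algorithm of Blum, Kalai and Wasserman [11] takes time $2^{O(\ell/\log\ell)}$.

**Statistical queries.** A statistical query estimator [12] has unlimited computation but no direct access to the trajectory. It adaptively chooses $n^{O(1)}$ functions of a transition $(X_t,X_{t+1})$, with values in $[-1,1]$. For each, an oracle returns the stationary mean with an adversarial error of at most $n^{-1/2}$.

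## 3 Efficient Operator Estimation on Spectral Dictionaries

**Problem setting and assumptions.** The estimator is given a fixed dictionary and the features $z_t=\phi(X_t)\in\mathbb C^p$, $t\le n+1$. We assume the following.

**(A1)** $\|\phi\|\le1$ and $\|\Lambda_j\|\le1$ for all $j$.

**(A2)** $(X_t)$ is a stationary Markov chain, with marginal $\pi$ and mixing coefficients $\beta(\tau)$.

**(WC)** Every $R_\alpha$, $\alpha\in\Delta^{d-1}$, has full column rank.

The last assumption is that of [1]. We quantify it by the condition number
$$K:=\max_j\|R_j\|\cdot\max\Big\{\max_j\|L_j\|,\ \max_\alpha\sigma_{\min}(R_\alpha)^{-1}\Big\}\ge1.$$

Let $\mu(x)=\mathbb E[z_{t+1}\mid X_t=x]$. For any predictor $f:\mathbb C^p\to\mathbb C^p$, define
$$\operatorname{err}(f)=\mathbb E_\pi\|f(\phi(X))-\mu(X)\|^2,\qquad b^\star=\min_\alpha\operatorname{err}(T_\alpha),\qquad \mathcal E(f)=\operatorname{err}(f)-b^\star.$$
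The one-step risk $\mathbb E\|z_{t+1}-f(z_t)\|^2$ differs from $\operatorname{err}(f)$ by a constant. Thus $\mathcal E$ is the coordinate fitting excess risk of [1]. The model is *exact* when $b^\star=0$.

### 3.1 A lifted estimator

Fix $\tau\ge1$ with $m:=\lfloor n/(2\tau)\rfloor\ge2$, and keep the pairs $(x_t,y_t)=(z_{2\tau t-1},z_{2\tau t})$, $t\le m$. Write $\langle u,v\rangle_m=\frac1m\sum_t\operatorname{Re}\langle u_t,v_t\rangle$, with norm $\|\cdot\|_m$. Let $\operatorname{clip}$ be the projection onto the unit ball of $\mathbb C^p$. Replacing every $(L_j,R_j)$ by $(cL_j,R_j/c)$ with $c>0$ changes neither (1) nor $K$, so we take $\max_j\|R_j\|=1$.

**Lifted model.** We replace $\alpha\alpha^\top$ and $\alpha^{\otimes3}$ by free variables in the convex set
$$\Theta=\{(S,W)\in\mathbb R^{d\times d}\times\mathbb R^{d\times d\times d}:\ S=S^\top\succeq0,\ \|S\|_F\le1,\ \|W\|_F\le1\}.$$
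For a penalty $\lambda\ge1$ and $\theta=(S,W)\in\Theta$, put
$$A_\theta=I+\lambda\sum_{i,j}S_{ij}R_iR_j^*\succeq I,\qquad B_\theta=\sum_{i,j,l}W_{ijl}(L_i+\lambda R_i)\Lambda_j^*R_l^*,\qquad F_\theta=A_\theta^{-1}B_\theta.$$
The squared loss of $F_\theta$ is still not convex in $\theta$. We work instead with the score
$$g(\theta,\theta')=\big\langle F_\theta x-y,\ (A_{\theta'}F_\theta-B_{\theta'})x\big\rangle_m.$$
It is affine in $\theta'$ and vanishes at $\theta'=\theta$. Clearing denominators goes back to Levy [13], and such scores are in the spirit of defensive forecasting [14] and GLM-tron [15]. The difficulty here is that the projection in (1) involves an unobserved Lagrange multiplier. The penalty controls its effect.

**Optimization scheme.** Let $\Gamma=m^{c_0}$ for a large absolute integer $c_0$.

1. *Ascent.* For each power of two $\lambda\in[1,2m^3]$, start from $\theta_1=0$ and run $9\Gamma^2m^2$ steps of
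$$\theta_{j+1}=\operatorname{Proj}_\Theta\big(\theta_j+\Gamma^{-2}m^{-1}\nabla_{\theta'}g(\theta_j,\theta')\big).$$
2. *Selection.* Among all predictors $\operatorname{clip}\circ F_{\theta_j}$ obtained, return one, $\hat f$, that minimizes $\|f(x)-y\|_m^2$.

The scheme uses neither $K$ nor $b^\star$. It needs only matrix arithmetic and eigendecompositions of $d\times d$ matrices, to inverse-polynomial accuracy. Below, $C$ and $c$ denote positive absolute constants.

**Theorem 1 (Rank-free estimation in polynomial time).** *Let (A1), (A2) and (WC) hold, and put $H=d^3\log m/m$. The lifted estimator runs in time polynomial in $n,p,d$, and*
$$\mathbb E\operatorname{err}(\hat f)\le CK^2\sqrt{b^\star+H}+4m\beta(\tau).$$
*If $p=r$, then also*
$$\mathbb E\operatorname{err}(\hat f)\le CK^2(b^\star+H)+4m\beta(\tau).$$

We compare it with two benchmarks, whose analyses are standard.

**Proposition 2 (Benchmarks).** *Let (A1), (A2) and (WC) hold.*

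*(a) The empirical risk minimizer over $\{\operatorname{clip}\circ T_\alpha:\alpha\in\Delta^{d-1}\}$ satisfies*
$$\mathbb E\operatorname{err}(\hat f)\le C\big(b^\star+d\log(dKm)/m\big)+4m\beta(\tau).$$

*(b) Project the inputs onto the span of the columns of $R_1,\dots,R_d$, fit minimum-norm least squares, and clip. This polynomial-time estimator satisfies*
$$\mathbb E\,\mathcal E(\hat f)\le8dr/m+4m\beta(\tau).$$

### 3.2 A matching lower bound

Fix $\varepsilon\in(0,1/10]$ and set
$$k=\big\lceil(\log_2n)^{1/(1+2\varepsilon)}\big\rceil,\qquad d_n=k2^k+2=n^{o(1)},\qquad \eta=\frac1{20k},\qquad \gamma=\eta^k=n^{-o(1)}.$$
Let $K_n\in[2,n]$, $b_n\in[0,1]$ and $r_n\in[\log_2n,n]$ be rational sequences computable in time $n^{O(1)}$.

Let $\mathfrak C_n$ be the class of pairs of a dictionary and a chain that satisfy (A1), (A2), (WC) and
$$d\le d_n,\quad r\le r_n,\quad p\le2r,\quad K\le K_n,\quad b^\star\le b_n,\quad \beta(\tau)\le2^{-\tau}\ \text{ for all }\tau.$$
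Let $\mathfrak C_n^\square$ be the subclass with $p=r$ and $b^\star=0$. Define
$$\Psi_n=\min\Big\{K_n^2\sqrt{b_n+\tfrac1n},\ \frac{r_n}n\Big\},\qquad \Psi_n^\square=\frac{\min\{K_n^2,r_n\}}n.$$
A polynomial-time estimator may be randomized, and may return any predictor that can be evaluated in polynomial time.

**Theorem 3 (Computational lower bound).**

*(a) Under (LPN$_\varepsilon$), every polynomial-time estimator satisfies, for infinitely many $n$,*
$$\sup_{\mathfrak C_n}\mathbb E\,\mathcal E(\hat f)\ge\gamma^5\Psi_n.$$

*(b) Without any hardness assumption, every statistical query estimator satisfies this inequality for all large $n$.*

*(c) Both statements also hold with $\mathfrak C_n^\square,\Psi_n^\square$ in place of $\mathfrak C_n,\Psi_n$.*

**Discussion.** Take $\tau=\lceil3\log_2n\rceil$. Since $\mathcal E\le\operatorname{err}$, Theorem 1 and Proposition 2(b) attain $\Psi_n$ and $\Psi_n^\square$ up to $n^{o(1)}$. Under (LPN$_\varepsilon$), the exponents of $n$, $K$, $b$ and $r$ are therefore all optimal. This has four consequences for [1].

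* *The rate $n^{-1/2}$ cannot be improved efficiently.* Take $K_n=2$, $b_n=0$ and $r_n\ge\sqrt n$. The efficient rate is $n^{-1/2}$, while Proposition 2(a) gives $n^{-1+o(1)}$.
* *The oracle inequality has no polynomial-time counterpart for general chains.* Take $K_n=2$, $b_n=1$ and $r_n=n$. No efficient estimator has excess risk $O(n^{-c})$, for any $c>0$.
* *Conditioning costs a logarithm statistically and a polynomial computationally.* For exact models, the efficient worst-case rate improves on $r/n$ only when $r$ exceeds $K^2\sqrt n$, up to factors $n^{o(1)}$.
* *The slow rate comes from the projection step.* When $p=r$, the term $(I-\Pi_\alpha)L_\alpha$ of (1) vanishes and the rate $1/n$ returns.

The proofs are in Appendices A and B.

## 4 Hard Dynamical Systems

We drop the subscripts of $K_n,b_n,r_n$, and put $K_0=K/2$ and $N=\lfloor r/(k+1)\rfloor$. Split a secret $s\in\mathbb F_2^{k^2}$ and public vectors $a_1,\dots,a_N\in\mathbb F_2^{k^2}$ into $k$ pieces of $k$ bits. Write
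$$\sigma_{i,l}=(-1)^{a_{i,l}\cdot s_l},\qquad \chi_i=\prod_{l=1}^k\sigma_{i,l}=(-1)^{a_i\cdot s}.$$
All matrices below are real and block diagonal, with one block for each $i\le N$.

**Mechanism.** Solving a bidiagonal system multiplies its entries, a device familiar from algebraic complexity [16]. We use it to make the normal to the range of $R_\alpha$ contain the parity $\chi_i$. The normal also contains the partial products of the $\sigma_{i,l}$, which would reveal the secret. The projection step lets us show the parity with amplitude $\rho$, and the partial products with amplitude only about $\rho^2/K^2$. The partial products are then undetectable as long as $\rho^2/K^2\ll n^{-1/2}$.

**Low-rank dictionary.** Let $\psi=\min\{K^2\sqrt{b+1/n},N/n\}$. Choose a rational $\delta$ with $\frac12\le\delta K_0^2/\sqrt\psi\le1$. Each block has dimension $q=k+2$, with standard basis $u,e_0,\dots,e_k$. For $t=(t_0,\dots,t_k)$, define the $q\times(k+1)$ matrix
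$$R(t)=\big[\,u,\ \ e_1-t_1e_0,\ \dots,\ e_{k-1}-t_{k-1}e_{k-2},\ \ K_0^{-1}(e_k-t_0e_0)-t_ke_{k-1}\,\big].\tag{2}$$
There are two kinds of atoms. In each block, an atom has $R=R(t)$ with a single nonzero entry of $t$.

* For $l\in[k]$ and $c\in\mathbb F_2^k$, atom $(l,c)$ has $t_l=\frac1{10}(-1)^{a_{i,l}\cdot c}$ in block $i$, multiplied by $\delta$ if $l=1$. Its left factor is $R(R^\top R)^{-1}$.
* Atoms $+$ and $-$ have $t_0=\pm\frac1{10}$. Their left factor is $R(R^\top R)^{-1}$ with $\frac{K_0}2(\pm e_0+\frac1{10}e_k)$ added to the first column.

The secret code $\alpha(s)$ gives weight $1/(2k)$ to each atom $(l,s_l)$, and weight $1/4$ to each of $+$ and $-$. Put
$$Z=1+\delta^2\sum_{l=1}^{k-1}\eta^{2l}+K_0^2\delta^2\gamma^2\in[1,2],\qquad \rho=\frac{K_0^2\delta\gamma}{40Z}.$$

**Square dictionary.** Here $b=0$, $\psi=\min\{K^2,N\}/n$, and $\delta$ is rational with $\frac12\le\delta K_0/(\gamma\sqrt\psi)\le1$. Each block has dimension $q=k+1$, and we set $u=e_0$ in (2). We keep the atoms $(l,c)$. We replace $+$ and $-$ by one atom, with $R=R(0)$ and $L=R^{-\top}$, which has weight $1/2$ in $\alpha(s)$. Put $\rho=K_0\delta\gamma$.

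**Eigenvalues.** In both cases all atoms share the same distinct, positive, rational eigenvalues. The first eigenvalue of each block is within $\iota:=\eta\rho\delta/(4K)$ of $1/4$. The others are at most $\iota$. Hence every decoded operator has simple nonzero eigenvalues, as required in [1].

**Lemma 4 (Decoded operators).** *For large $n$, both dictionaries are bi-orthogonal and satisfy (WC) with condition number at most $K$. Block $i$ of $T_{\alpha(s)}$ equals $T_i^0+E_i$, where*
$$T_i^0=\tfrac14(v+\rho\chi_i\,o)\,u^\top.$$
*Here $o\ne u$ is a basis vector, $v\perp o$, $\|v\|_\infty\le1$, and $o,v,\rho$ do not depend on $s$. Moreover,*
$$\frac{\gamma^2\sqrt\psi}{160}\le\rho\le\gamma\sqrt{\frac Nn},\qquad \|E_i\|\le\gamma\sqrt{b+\tfrac1n},\qquad \|E_i^\top o\|\le\eta\rho.\tag{3}$$
*For the low-rank dictionary, also $\|E_i\|\le\eta\rho$.*

**Markov chains.** The states are the pairs $(i,x)\in[N]\times\{\pm1\}^q$. The feature $\phi(i,x)$ is $x/\sqrt q$, placed in block $i$. Let $M=\bigoplus_iM_i$ satisfy $\|M_ix\|_\infty\le1/3$ for all sign vectors $x$. From $(i,x)$, the chain makes one of two moves, each with probability $1/2$.

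* *Restart:* jump to a uniform state.
* *Local step:* keep $i$, and draw new independent signs with mean vector $2M_ix$.

Then $\mathbb E[z_{t+1}\mid X_t]=Mz_t$. Coupling at the first restart gives $\beta(\tau)\le2^{-\tau}$.

Let $P_s$ be the chain with $M=T_{\alpha(s)}$, and $Q_s$ the chain with $M=\bigoplus_iT_i^0$. By (3), both are defined for large $n$. **The hard instance is $P_s$ if $b<1/n$, and $Q_s$ otherwise.** In the first case $b^\star=0$. The second case occurs only for the low-rank dictionary, and there
$$b^\star\le\max_i\|E_i\|^2\le\min\{2\gamma^2b,\ \eta^2\rho^2\}.\tag{4}$$
So the instance belongs to $\mathfrak C_n$, or to $\mathfrak C_n^\square$ for the square dictionary.

## 5 Conclusion

Under subexponential LPN, we have determined the polynomial-time rate of prediction on a spectral dictionary with $n^{o(1)}$ atoms, up to subpolynomial factors. A rank-free guarantee can be attained efficiently. For low-rank dictionaries its rate is $n^{-1/2}$ even when the model is exact, and it degrades polynomially with conditioning and approximation error.

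There are several limitations. The lower bound is a worst-case statement with a growing number of atoms and small eigenvalue gaps, so it does not contradict the experiments of [1]. We did not optimize the factor $d^3$ or the running time of the lifted estimator. That estimator returns a clipped operator and not a code in the simplex. Whether an efficient estimator can return a code with a comparable guarantee remains open.

## A Statistical Guarantees

### A.1 Setup and notation

Consecutive retained pairs are at least $\tau$ steps apart. By the blocking lemma [17], their joint law is within total variation $(m-1)\beta(\tau)$ of the law of $m$ independent pairs. Every clipped predictor has $\operatorname{err}\in[0,4]$. We may therefore assume independence, at the cost of the term $4m\beta(\tau)$.

Write $\mu_t$ for the value of $\mu$ at the first state of pair $t$, and $\xi_t=y_t-\mu_t$.

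### A.2 Technical results

The first lemma is a standard offset bound in the style of [18].

**Lemma 5 (Uniform bounds).** *Let $\theta$ range over a subset of the ball of radius $2$ in $\mathbb R^D$. Let $h_\theta$ be $\mathbb C^p$-valued functions of the state, bounded by $\Gamma\ge m$ and $\Gamma$-Lipschitz in $\theta$. Put $H'=D\log\Gamma/m$ and fix $a\in(0,1]$. With probability at least $1-m^{-2}$, for all $\theta$,*
$$|\langle\xi,h_\theta\rangle_m|\le a\|h_\theta\|_m^2+CH'/a.\tag{5}$$
*If the functions are bounded by $2$, then with probability at least $1-m^{-2}$, for all $\theta$,*
$$\mathbb E_\pi\|h_\theta\|^2\le2\|h_\theta\|_m^2+CH'.\tag{6}$$

*Proof.* Fix $h=h_\theta$ and condition on the first state of each pair. The variable $\operatorname{Re}\langle y_t,h_t\rangle$ lies in $[-\|h_t\|,\|h_t\|]$, so Hoeffding's lemma gives
$$\mathbb E\exp\big(\pm2am\langle\xi,h\rangle_m-2a^2m\|h\|_m^2\big)\le1.$$
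Hence $|\langle\xi,h\rangle_m|\le a\|h\|_m^2+w/(2am)$, except with probability $2e^{-w}$.

For a random variable $Y\in[0,4]$, convexity gives $\mathbb Ee^{-Y/4}\le e^{-\mathbb EY/8}$. Applying this to $Y=\|h\|^2$ gives $\mathbb E_\pi\|h\|^2\le2\|h\|_m^2+8w/m$, except with probability $e^{-w}$.

Take a $\Gamma^{-3}$-net of size at most $(6\Gamma^3)^D$, and apply a union bound with $w=CD\log\Gamma$. Moving to the nearest net point changes each term by $O(1/m)$. ∎

**Lemma 6 (Selection).** *Suppose that (5), with $a=1/4$, and (6) hold for $h=f-\mu$ and all $f$ in a family of clipped predictors. An empirical risk minimizer $\hat f$ over any subfamily satisfies, for every $f$ in that subfamily,*
$$\operatorname{err}(\hat f)\le6\|f-\mu\|_m^2+CH'.$$

*Proof.* We have $\|f-y\|_m^2-\|\xi\|_m^2=\|f-\mu\|_m^2-2\langle\xi,f-\mu\rangle_m$. By (5), this lies between $\frac12\|f-\mu\|_m^2-CH'$ and $\frac32\|f-\mu\|_m^2+CH'$. Thus $\|\hat f-\mu\|_m^2\le3\|f-\mu\|_m^2+CH'$. Now apply (6). ∎

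**Lemma 7 (Linearization of the decoder).** *For $\alpha\in\Delta^{d-1}$, let $\theta_\alpha=(\alpha\alpha^\top,\alpha^{\otimes3})\in\Theta$ and $R=R_\alpha$. There is a matrix $J$ with $\|J\|\le2K^2$ and $\|RJ\|\le2K$ such that, for every $F\in\mathbb C^{p\times p}$,*
$$A_{\theta_\alpha}F-B_{\theta_\alpha}=(I+\lambda RR^*)(F-T_\alpha)+RJ.$$

*Proof.* Write $L=L_\alpha$ and $\Lambda=\Lambda_\alpha$, and set $J=(R^*R)^{-1}(I-R^*L)\Lambda^*R^*$. The norm bounds follow from $\|R\|,\|\Lambda\|\le1$, $\|L\|\le K$, $\|(R^*R)^{-1}\|\le K^2$ and $\|(R^*R)^{-1}R^*\|\le K$, together with $R(R^*R)^{-1}R^*=\Pi_\alpha$.

By (1), $T_\alpha=L\Lambda^*R^*+RJ$ and $R^*T_\alpha=\Lambda^*R^*$. Therefore
$$B_{\theta_\alpha}=L\Lambda^*R^*+\lambda R\Lambda^*R^*=(I+\lambda RR^*)T_\alpha-RJ.$$
Since $A_{\theta_\alpha}=I+\lambda RR^*$, the identity follows. ∎

### A.3 Main results

**Proof of Theorem 1.** The bounds are trivial if $d>m$ or $K>m$, so assume $d,K\le m$. Let $\alpha$ attain $b^\star$, and put $R=R_\alpha$.

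Since $A_\theta\succeq I$ and $\lambda\le2m^3$, the matrices $A_\theta,B_\theta,F_\theta$ have norms and Lipschitz constants $m^{O(1)}$. Choose $c_0$ so that $\Gamma$ bounds $\|\nabla_{\theta'}g\|$, as well as the norms and Lipschitz constants of
$$h_\theta=(A_{\theta_\alpha}F_\theta-B_{\theta_\alpha})\phi\qquad\text{and}\qquad \operatorname{clip}(F_\theta\phi)-\mu.$$
For each of the $O(\log m)$ penalties, apply (5) with $a=1/(12\lambda)$ to the first family. Apply (5) with $a=1/4$, and (6), to the second. Here $D\le2d^3$, so $H'\le CH$. All these bounds hold outside an event of probability $O(1/m)$, whose contribution to the expectation is absorbed.

*Step 1: An iterate with small score.* Fix $\lambda$. Projected gradient ascent on affine functions, with step $\varsigma$, $T$ steps, gradient bound $\Gamma$ and diameter at most $3$, has regret at most $9/(2\varsigma)+\varsigma T\Gamma^2/2$ [19]. With our parameters the average regret is at most $1/m$. Since $g(\theta_j,\theta_j)=0$ for all $j$, some iterate $\theta$ satisfies
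$$g(\theta,\theta_\alpha)\le1/m.$$

*Step 2: Small score implies small error.* Put
$$e=(F_\theta-T_\alpha)x,\qquad U=\|R^*e\|_m,\qquad \zeta=\mu-T_\alpha x,\qquad \omega^2=\|\zeta\|_m^2+H.$$
By Lemma 7, $h_\theta=e+\lambda RR^*e+RJx$. Consequently
$$\langle e,h_\theta\rangle_m\ge\|e\|_m^2+\lambda U^2-2K^2U,\qquad \|h_\theta\|_m^2\le3\big(\|e\|_m^2+\lambda^2U^2+4K^2\big).$$
Young's inequality and (5) give
$$|\langle\zeta+\xi,h_\theta\rangle_m|\le\frac{\|h_\theta\|_m^2}{6\lambda}+C\lambda\omega^2\le\frac{\|e\|_m^2}2+\frac{\lambda U^2}2+\frac{2K^2}\lambda+C\lambda\omega^2.$$
Now $g(\theta,\theta_\alpha)=\langle e-\zeta-\xi,h_\theta\rangle_m$, and $2K^2U\le\lambda U^2/4+4K^4/\lambda$. With Step 1 we obtain
$$\frac12\|e\|_m^2+\frac\lambda4U^2\le\frac{6K^4}\lambda+C\lambda\omega^2.\tag{7}$$

*Step 3: Choice of the penalty.* If $\omega>K^2$, then $\operatorname{err}(\hat f)\le4\le4K^2\omega$. Otherwise $1\le K^2/\omega\le2m^3$, so some penalty is within a factor $2$ of $K^2/\omega$. For this penalty, (7) gives $\|e\|_m^2\le CK^2\omega$.

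If $p=r$, then $\|e\|_m\le KU$. The largest penalty exceeds $m^3$, so that $K^4/\lambda^2\le m^{-2}$. For this penalty, (7) gives $U^2\le C\omega^2$, and hence $\|e\|_m^2\le CK^2\omega^2$.

*Step 4: Selection.* Since $\|\mu\|\le1$, clipping gives
$$\|\operatorname{clip}(F_\theta x)-\mu\|_m^2\le2\|e\|_m^2+2\|\zeta\|_m^2.$$
Lemma 6 yields $\operatorname{err}(\hat f)\le CK^2\omega$ in general, and $\operatorname{err}(\hat f)\le CK^2\omega^2$ when $p=r$. Finally $\mathbb E\omega^2=b^\star+H$, and Jensen's inequality concludes. ∎

**Proof of Proposition 2.** (a) By (1), the map $\alpha\mapsto T_\alpha$ is $(2dK)^{O(1)}$-Lipschitz. Apply Lemmas 5 and 6 with $D=d$, compare with the best $\alpha$, and take expectations.

(b) We use the leave-one-out argument of [20], which also works for vector outputs. Projecting the inputs does not change $T_\alpha x$. Take $m+1$ independent pairs and fit ridge regression with parameter $\lambda'>0$. Let $\hat y_t$ be the fitted values and $h_t$ the leverages, so that $\sum_th_t\le dr$.

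The leave-one-out residual is $(y_t-\hat y_t)/(1-h_t)$. The loss $\ell_t\le4$ of the clipped leave-one-out prediction therefore satisfies
$$\ell_t-8h_t\le(1-h_t)^2\ell_t\le\|y_t-\hat y_t\|^2.$$
Summing gives $\sum_t\ell_t\le\sum_t\|y_t-T_\alpha x_t\|^2+\lambda'\|T_\alpha\|_F^2+8dr$. Take expectations, use exchangeability, and let $\lambda'\to0$. ∎

## B Computational Lower Bounds

### B.1 Setup and notation

Throughout, $n$ is large. We often use that $\gamma\,(k\log n)^{C}\to0$ for every constant $C$. This holds because $\log_2n\le k^{6/5}$.

A stationary state of either chain is obtained from a uniform state by a geometric number of local steps, equal to $j\ge0$ with probability $2^{-j-1}$. This number has mean $1$. In particular, the block index is uniform under $\pi$, and $\pi$ is at least half the uniform distribution.

### B.2 Technical results

**Proof of Lemma 4.**

*Step 1: Conditioning.* Each block of each $R_\alpha$ has the form $R(t)$ with $\|t\|_\infty\le1/10$. In the low-rank case, delete the row $e_0$. In both cases we then have a square matrix
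$$\operatorname{Diag}(1,\dots,1,K_0^{-1})(I-Y),$$
where $Y$ is a weighted shift of norm at most $1/10$. Thus $\sigma_{\min}(R_\alpha)\ge0.9/K_0$.

The vector $\pm e_0+\frac1{10}e_k$ is orthogonal to every column of the right factor of atom $\pm$. So $L_j^\top R_j=I$ for all atoms. Also $\|R_j\|\le1.1$ and $\|L_j\|\le1.62K_0$. The condition number is at most $1.1\cdot1.62K_0\le K$.

Finally $\|\tilde L_\alpha\|\|R_\alpha\|\le2K$. Rounding the eigenvalues to $1/4$ and $0$ thus changes $T_\alpha$ by at most $2K\iota=\eta\rho\delta/2$. After rounding, each block of $T_\alpha$ is $\frac14\tilde l\,u^\top$, where $\tilde l$ is the first column of that block of $\tilde L_\alpha$.

*Step 2: The normal vector.* At $\alpha(s)$, block $i$ has $t_0=0$, $t_1=\delta\eta\sigma_{i,1}$, and $t_l=\eta\sigma_{i,l}$ for $l\ge2$. The vector
$$\nu=e_0+\nu'+K_0\delta\gamma\chi_i\,e_k,\qquad \nu'=\delta\sum_{l=1}^{k-1}\eta^l\sigma_{i,1}\cdots\sigma_{i,l}\,e_l,$$
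is orthogonal to the last $k$ columns of (2). It satisfies $\|\nu\|^2=Z$ and $\|\nu'\|\le2\eta\delta$.

*Step 3: Low-rank case.* Here $\nu\perp u$, so $I-\Pi_\alpha=\nu\nu^\top/Z$ on the block. The first column of every $R(R^\top R)^{-1}$ is $u$, because $u$ is orthogonal to the other columns. Hence the first column of $L_{\alpha(s)}$ is $u+\frac{K_0}{40}e_k$. By (1) and $\chi_i^2=1$,
$$\tilde l=u+\rho\chi_i\nu=\underbrace{u+\rho K_0\delta\gamma\,e_k}_{v}+\rho\chi_ie_0+\rho\chi_i\nu'.$$
Take $o=e_0$. Then $\|E_i\|\le\frac14\rho\|\nu'\|+\frac12\eta\rho\delta\le\eta\rho\delta\le\eta\rho$. The choice of $\delta$ gives $\gamma\sqrt\psi/160\le\rho\le\gamma\sqrt\psi/40$. It also gives
$$\rho\delta\le\frac{\gamma\psi}{10K^2}\le\gamma\sqrt{b+1/n}.$$
This proves (3).

*Step 4: Square case.* Here $\tilde L_\alpha=R_\alpha^{-\top}$ and $u=e_0$, so $\tilde l=\nu$. Take $v=e_0$ and $o=e_k$. Then $\frac12\gamma^2\sqrt\psi\le\rho\le\gamma^2\sqrt\psi$ and $\|E_i\|\le\eta\delta\le\gamma/\sqrt n$. Since $\nu'\perp o$, only the rounding of the eigenvalues contributes to $E_i^\top o$. Thus $\|E_i^\top o\|\le\eta\rho$. ∎

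**Lemma 8 (Prediction reveals parities).** *Given a predictor $f$, draw a uniform state $(I,x)$. Let $\hat\chi$ be the sign of $x_u$ times the real part of coordinate $o$, in block $I$, of $f(\phi(I,x))$. If a random predictor has $\mathbb E\,\mathcal E(f)<\gamma^5\Psi_n$ on the hard instance, then $\mathbb P(\hat\chi\ne\chi_I)\le1/10$. The same holds for the square dictionary with $\Psi_n^\square$.*

*Proof.* By (3), coordinate $o$ of $\mu(I,x)$, multiplied by $x_u\chi_I$, is at least $(\rho/4-\sqrt q\,\eta\rho)/\sqrt q\ge\rho/(8\sqrt q)$. A wrong sign thus costs squared error at least $\rho^2/(64q)$.

The law $\pi$ is at least half the uniform law. Also $b^\star\le\eta^2\rho^2=o(\rho^2/q)$, by (4). Hence
$$\mathbb E\,\mathcal E(f)\ge\frac{\rho^2}{128q}\big(\mathbb P(\hat\chi\ne\chi_I)-o(1)\big).$$
Since $N\ge r/(2k+2)$, we have $\psi\ge\Psi_n/(2k+2)$. So (3) gives $\gamma^5\Psi_n=o(\rho^2/q)$, and the claim follows. The square case is identical. ∎

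**Lemma 9 (The partial products are invisible).** *Let $b<1/n$. The stationary trajectories of length $n+1$ under $P_s$ and $Q_s$ are at total variation distance $o(1)$. The laws of one stationary transition are at distance $o(n^{-1/2})$. Both bounds are uniform in $s$ and $(a_i)$.*

*Proof.* Two random signs with means $c,c'\in[-2/3,2/3]$ have Kullback–Leibler divergence at most $2(c-c')^2$. By (3), one local step therefore contributes at most $8\|E_ix\|^2\le16q\gamma^2/n$. Restarts contribute nothing.

Generate the initial state as in B.1, which takes one local step on average. By the chain rule, the divergence is $O(q\gamma^2)$ for the trajectory and $O(q\gamma^2/n)$ for one transition. Pinsker's inequality concludes. ∎

A block can be visited many times, whereas LPN supplies one label per parity. The next lemma stretches that label into a tape of weakly biased signs. It is a simple rejection kernel in the sense of [21].

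**Lemma 10 (Tapes).** *Let $m'=\lceil(n/N)\log^3n\rceil$, and let $\mathsf W_\pm$ be the law of $m'$ independent signs with mean $\pm\rho/2$. There is a polynomial-time random map from a sign $y$ to a tape $w\in\{\pm1\}^{m'}$ with the following properties.*

*(i) If $\mathbb Ey=\chi/2$ with $\chi\in\{\pm1\}$, then the law of $w$ is within total variation $n^{-2}$ of $\mathsf W_\chi$.*

*(ii) If $y$ is uniform, then $|\mathbb E[y\mid w]|\le1/100$.*

*Proof.* Let $\mathsf W=(\mathsf W_++\mathsf W_-)/2$. Then $\mathsf W_\chi=(1+\chi V)\mathsf W$, where
$$V(w)=\tanh\Big(\operatorname{artanh}(\rho/2)\sum_jw_j\Big),\qquad |V(w)|\le\rho\Big|\sum_jw_j\Big|.$$
Let $V'=V\,\mathbf 1\{|V|\le1/200\}$. Draw $w\sim\mathsf W$, keep it with probability $(1+2yV'(w))/2$, and negate it otherwise. The law $\mathsf W$ is even and $V'$ is odd, so given $y$ the output has law $(1+2yV')\mathsf W$.

For uniform $y$, this gives $\mathbb E[y\mid w]=2V'(w)$, which proves (ii).

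If $\mathbb Ey=\chi/2$, the output has law $(1+\chi V')\mathsf W$. Its distance to $\mathsf W_\chi$ is at most $\mathsf W(|V|>1/200)$. By (3), $m'\rho^2\le2\gamma^2\log^3n$. Hoeffding's inequality under $\mathsf W_\pm$ bounds this probability by $2\exp(-c/(m'\rho^2))\le n^{-2}$. ∎

### B.3 Main results

The two proofs below apply to both dictionaries, so they also prove part (c) of Theorem 3.

**Proof of Theorem 3(a).** Suppose that a polynomial-time estimator has worst-case expected excess risk below the stated bound for all large $n$. We build a distinguisher for LPN in any large dimension $\ell$. Put $k=\lceil\sqrt\ell\rceil$ and $n=2^{\lfloor k^{1+2\varepsilon}\rfloor}$. This agrees with the definition of $k$ in Section 3.2. Pad all vectors with zeros to length $k^2$.

*Step 1: Simulation.* Request $N$ samples $(a_i,y_i)$. Build the dictionary from the $a_i$, and turn each $y_i$ into a tape by Lemma 10.

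In a local step of $Q_s$ from $(i,x)$, only the new coordinate $o$ depends on $s$. Its mean is $\rho\chi_ix_u/2$. Simulate this coordinate as $x_u$ times the next unused entry of tape $i$, using a fair sign if the tape is exhausted. Everything else can be sampled without knowing $s$. In this way, generate an initial state as in B.1 and then $n$ transitions.

*Step 2: The test.* Run the estimator on the dictionary and the simulated trajectory. Form $I$ and $\hat\chi$ as in Lemma 8, and accept if $\hat\chi=y_I$. The total time is $n^{O(1)}=2^{O(\ell^{1/2+\varepsilon})}$.

*Step 3: LPN samples.* Condition on $s$ and $(a_i)$. By Lemma 10(i), the tapes are within total variation $N/n^2$ of independent tapes with laws $\mathsf W_{\chi_i}$.

The simulation consists of at most $n+1$ runs of local steps. Their blocks are independent and uniform, and their lengths are geometric. Recall that $N\le n$. By Chernoff and union bounds, with probability $1-o(1)$ each block is chosen at most $C(n/N)\log n$ times, and each run has length at most $2\log_2n$. In that case no tape is exhausted.

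The simulated trajectory is therefore within total variation $o(1)$ of a trajectory of $Q_s$. By Lemma 9, it is within $o(1)$ of a trajectory of the hard instance. Lemma 8 gives $\mathbb P(\hat\chi\ne\chi_I)\le1/10+o(1)$. The test accepts with probability at least $3/4-1/10-o(1)\ge0.64$.

*Step 4: Uniform samples.* The pair $(I,\hat\chi)$ depends on the labels only through the tapes. By Lemma 10(ii) and independence across $i$, the test accepts with probability at most $0.505$.

The advantage exceeds $1/10$ for all large $\ell$, which contradicts (LPN$_\varepsilon$). ∎

**Proof of Theorem 3(b).**

*Step 1: Public vectors.* Let $j$ be the largest even integer not exceeding $k^2/(2\log_2n)$. Since $N^j<2^{k^2}$, we can choose $a_1,\dots,a_N$ greedily so that every subfamily of at most $j$ of them is linearly independent. For a uniform secret $s$, the signs $\chi_i$ are then uniform and $j$-wise independent.

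*Step 2: One query.* Let $\varphi$ be a query. Under $Q_s$, a stationary transition starts in block $i$ with probability $1/N$. Given this event, its law depends on $s$ only through $\chi_i$.

Couple the two values of $\chi_i$. Each local step causes a first disagreement with probability at most $\rho/2$, and at most two local steps are involved on average. The two conditional laws are thus within total variation $\rho$. It follows that
$$\mathbb E_{Q_s}\varphi=\varphi_0+\sum_i\varphi_i\chi_i,\qquad |\varphi_i|\le\frac\rho N,\qquad \sum_{i\ge1}\varphi_i^2\le\frac{\gamma^2}n,$$
with coefficients that do not depend on $s$.

Khintchine's inequality for the $j$-th moment needs only $j$-wise independence. It gives
$$\mathbb P_s\Big(|\mathbb E_{Q_s}\varphi-\varphi_0|>\tfrac12n^{-1/2}\Big)\le(4j\gamma^2)^{j/2}\le2^{-kj/2}=n^{-\omega(1)},$$
because $kj\ge c(\log_2n)^{3/2}$. Outside this event, $\varphi_0$ is a valid answer for the hard instance. When that instance is $P_s$, this uses Lemma 9.

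*Step 3: All queries.* Let the oracle answer $\varphi_0$ whenever this is valid, and the true mean otherwise. Fix the coins of the estimator, and consider the run in which every answer is $\varphi_0$. Its $n^{O(1)}$ queries and its output do not depend on $s$. By a union bound, the actual run coincides with it with probability $1-o(1)$ over $s$.

Since each $\chi_i$ is uniform, $\mathbb P(\hat\chi\ne\chi_I)\ge1/2-o(1)$ on average over $s$. This inequality therefore holds for some secret. For that secret, Lemma 8 gives the stated lower bound. ∎
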